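# An MCMC Approach to Non-Classical Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace type estimators (LTEs), introduced by Chernozhukov and Hong (2003), integrate a sample criterion instead of maximizing it. Their distribution theory assumes that the sample criterion is regular enough for its maximizer to work. This paper removes that assumption. First, the original LTE satisfies a Bernstein–von Mises theorem under pointwise conditions, without uniform convergence or stochastic equicontinuity, even when the extremum estimator is inconsistent. Second, with a data-driven temperature, the LTE gives a confidence interval that is valid uniformly over all bounded measurable criteria whose population objective has more than four bounded derivatives. Validity requires no continuity, entropy, identification, interiority or specification condition. In identified, nondegenerate problems the t-statistic is asymptotically standard normal. The interval matches the usual Wald interval when the problem is regular. Otherwise it attains the minimax rate for the unknown degree of irregularity, up to an arbitrarily slowly growing factor.

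## 1. Introduction

The theory of an extremum estimator depends on the sample criterion as a random function. The criterion must converge uniformly, and its local fluctuations must be stochastically equicontinuous. The rate and the limit law then depend on how rough these fluctuations are. Econometric criteria are often built from indicators or simulators, and their roughness may be unknown. Overidentified instrumental quantile regression, for example, converges at rate $n^{-1/2}$ if the model is correct and at rate $n^{-1/3}$ if it is not.

Chernozhukov and Hong (2003), henceforth CH, proposed to exponentiate the criterion and to report means and quantiles of the resulting quasi-posterior, computed by Markov Chain Monte Carlo (MCMC). They showed that this reproduces extremum estimation in regular problems, and named non-regular problems as the next step. Their main reason for integrating was computational. This paper develops a statistical reason: the expectation of an integral over $\theta$, unlike that of a supremum, can be bounded one $\theta$ at a time. There are three main consequences.

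1. **The original estimator needs no empirical process conditions.** Continuity in probability, an envelope, and differentiability in mean square replace the uniform conditions of CH (Theorem 1). Under the same conditions the extremum estimator can be inconsistent (Proposition 1).

2. **One interval is valid for regular and non-regular problems alike.** We raise the temperature of the quasi-posterior by an amount read off the MCMC output. The resulting interval is uniformly valid over bounded criteria with a smooth population objective (Theorem 2). The sample criterion may be discontinuous everywhere, and the maximizer may be weakly identified, non-unique or on the boundary.

3. **This generality costs almost nothing in identified problems.** In regular problems the interval is asymptotically the usual one. If the criterion is Hölder of order $H$ in mean square and its expectation has $s$ derivatives, the length is essentially $n^{-(s-1)/(2(s-H))}$, although $H$ is unknown (Theorem 3). No procedure improves on this rate (Theorem 4).

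| Roughness | Example | Extremum estimator | Tempered LTE |
|---|---|---|---|
| $H=1$, $s>2$ | correctly specified GMM | $n^{-1/2}$, given equicontinuity | $n^{-1/2}$ |
| $H=1/2$, $s>3$ | maximum score, misspecified quantile IV | $n^{-1/3}$ | $n^{-(s-1)/(2s-1)}$ |
| $H=0$, $s>4$ | any bounded measurable criterion | may be inconsistent | $n^{-(s-1)/(2s)}$ |

All results are for independent observations and fixed dimension. Section 2 defines the procedure and reviews the literature. Section 3 states the theory, Section 4 applies it, Section 5 discusses computation, and Section 6 concludes. Proofs are in the appendix.

**Notation.** We write $Pf=Ef(W)$, $P_nf=n^{-1}\sum_i f(W_i)$ and $\|f\|=(P|f|^2)^{1/2}$. The sample standard deviation, with divisor $n$, is $\mathrm{sd}_n$. The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constant of order $s-\lceil s\rceil+1$ of the highest ones. Convergence in probability and in distribution are written $\to_p$ and $\to_d$, and "wp $\to1$" means with probability tending to one.

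## 2. Tempered Laplace Type Estimation: Definition and Motivation

### 2.1 Motivation

**Example 1: Maximum score.** For $Y\in\{-1,1\}$, the criterion of Manski (1975) is the sample mean of $Y\,1\{X_0+X'\theta\ge0\}$. Its maximizer converges at rate $n^{-1/3}$ to a non-normal limit (Kim and Pollard, 1990).

**Example 2: Instrumental quantile regression.** This leading example of CH is GMM with moments $Z(\tau-1\{Y\le D'\theta\})$. It is regular under correct specification and has cube-root behavior under misspecification (Hong and Li, 2024; Kang, Lee and Song, 2025). A researcher needs an interval that works in both cases and between them.

**Example 3: Simulated moments.** The standard theory holds the simulation draws fixed as $\theta$ varies and requires equicontinuity (Pakes and Pollard, 1989). In a simulator with rejection steps or unstable dynamics, a tiny change in $\theta$ can act like a change of seed. The sample criterion then resembles a smooth function plus white noise.

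In all three examples the population objective is typically smooth.

### 2.2 Formal Definitions

We consider sample criteria and population objectives of the form
$$M_n(\theta)=P_n\ell_\theta-R_n(\theta),\qquad R_n(\theta)\in[0,\infty],\qquad M(\theta)=P\ell_\theta. \tag{2.1}$$
Each comes with observable contributions $\hat\ell_i(\theta)$ that estimate $\ell_\theta(W_i)$. In **M-estimation**, $R_n=0$ and $\hat\ell_i(\theta)=\ell_\theta(W_i)$.

In **GMM**, let $m_\theta(W)$ be the moment function, let $g(\theta)=Pm_\theta$, and let $A_\theta(W)$ be a positive semidefinite matrix. Set
$$M_n(\theta)=-\tfrac12(P_nm_\theta)'(P_nA_\theta)^{-1}P_nm_\theta=\min_\gamma P_n\big(\gamma'm_\theta+\tfrac12\gamma'A_\theta\gamma\big).$$
A constant $A$ gives fixed weighting, and $A_\theta=m_\theta m_\theta'$ gives continuous updating. Define $\ell_\theta$ by evaluating the last integrand at $\gamma(\theta)=-(PA_\theta)^{-1}g(\theta)$, and define $\hat\ell_i(\theta)$ by evaluating it at the sample minimizer. Then (2.1) holds. Where $P_nA_\theta$ has an eigenvalue below $1/n$, set $M_n(\theta)=-\infty$ and $\hat\ell_i(\theta)=0$.

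The quasi-posterior at inverse temperature $\lambda$ is
$$p_{n,\lambda}(\theta)\propto\exp\{\lambda M_n(\theta)\}\,\pi(\theta),\qquad\theta\in\Theta.$$
CH use $\lambda=n$. Except in Theorem 1, we take $\pi$ to be uniform.

The target is $\phi_0=v'\theta_0$, where $v$ is a unit vector and $\theta_0$ maximizes $M$. The user chooses a smoothness order $s>2$ and a sequence $a=a_n\to\infty$ with $a\le\log n$, which may grow arbitrarily slowly. Put $q=\lceil(s-1)/2\rceil$ and $c_j=(-1)^{j-1}\binom qj$. With moments taken under the quasi-posteriors, define
$$\hat\phi(\lambda)=\sum_{j=1}^qc_j\,E_{n,\lambda/j}[v'\theta],\qquad
\hat\Psi_i(\lambda)=\sum_{j=1}^qc_j\frac\lambda j\,\mathrm{Cov}_{n,\lambda/j}\big(v'\theta,\hat\ell_i(\theta)\big),$$
and let $\widehat{se}(\lambda)=\mathrm{sd}_n(\hat\Psi(\lambda))/\sqrt n$.

For $s\le3$, $\hat\phi(\lambda)$ is the quasi-posterior mean. For larger $s$ it extrapolates that mean toward zero temperature. The quantity $\widehat{se}$ is its infinitesimal jackknife standard error.

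We choose the temperature so that this standard error slightly exceeds the order of the bias. Let
$$\beta(\lambda)=a\lambda^{-(s-1)/2},\qquad \hat\rho(\lambda)=\frac{\widehat{se}(\lambda)}{\beta(\lambda)},\qquad \lambda_-=n^{1/(2s)},\qquad\lambda_+=(a^2\sqrt n)^{2/(s-1)}.$$

**Definition 1 (Tempered LTE).** Draw a tolerance $U$ uniformly from $[1/4,1/2]$, independently of the data. If $\hat\rho(\lambda_+)\le1+U$, set $\hat\lambda=\lambda_+$. Otherwise bisect $[\lambda_-,\lambda_+]$ as follows. Stop at the midpoint if $|\hat\rho-1|\le U$ there. If not, the midpoint replaces the upper endpoint when $\hat\rho>1$ and the lower endpoint when $\hat\rho<1$. Stop in any case after $\lceil\log^2n\rceil$ steps, and call the last midpoint $\hat\lambda$. The estimate and its standard error are
$$\hat\phi=\hat\phi(\hat\lambda),\qquad S_n=\max\Big\{\widehat{se}(\hat\lambda),\ \frac1{2a\sqrt n}\Big\}.$$

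The random tolerance prevents near-ties in the stopping rule. The floor in $S_n$ matters only when the standard error is $o(n^{-1/2})$.

To allow for failures of identification, let $I_v(\lambda)$ be the interval between the $\lambda^{-d-3}$ and $1-\lambda^{-d-3}$ quantiles of $v'\theta$ under $p_{n,\lambda}$, widened by $1/\lambda$ at each end. Put $\lambda_0=\log n$, $t_0=(\log\lambda_0)/\lambda_0$ and $b=\log a$.

**Definition 2 (Confidence interval).** Let $\mathcal B$ be the box whose sides are the intervals $I_e(\lambda_0)$ for the $d$ coordinate vectors $e$. The *pilot check* passes if $\mathcal B$ has diameter at most $\sqrt{bt_0}$ and its $1/b$-neighborhood lies in $\Theta$. Report
$$CI_n=\begin{cases}[\hat\phi-z_{1-\alpha/2}S_n,\ \hat\phi+z_{1-\alpha/2}S_n]&\text{if the check passes},\\ I_v(\sqrt n)&\text{otherwise}.\end{cases}$$

### 2.3 Related Literature

For correctly specified likelihoods, Bayes procedures are known to need less regularity than maximum likelihood. See Schwartz (1965) and Le Cam's theorem in van der Vaart (1998, Theorem 10.1). Our use of Fubini's theorem descends from that work and from concentration bounds for Gibbs posteriors (Zhang, 2006; Syring and Martin, 2023). The normal approximations available for general criteria impose uniform expansions, Lipschitz bounds or convexity (CH; Belloni and Chernozhukov, 2009; Kleijn and van der Vaart, 2012; Miller, 2021). Theorem 1 is a counterpart of Le Cam's theorem for such criteria.

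The closest predecessor of Theorems 2–4 is Jun, Pinkse and Wan (2015). For cube-root problems, they showed that tempering smooths the criterion and can give normal limits and rates close to $n^{-1/2}$. They also gave inference that adapts to the chosen temperature sequence. The idea of tempering to gain speed and normality is theirs, and the optimal rates for maximum score go back to Horowitz (1992, 1993). What is new here is that the type of problem need not be known. No limit process or entropy bound is assumed, the temperature adapts to the roughness, and coverage is uniform across types.

Resampling methods for non-regular problems include those of Bertail, Politis and Romano (1999), Cattaneo, Jansson and Nagasawa (2020), and Hong and Li (2024). They rely on a limit law for the extremum estimator and inherit its rate. Kuchibhotla, Balakrishnan and Wasserman (2024) require control of its median bias. Takatsu and Kuchibhotla (2025) obtain uniformly valid sets by sample splitting, with no smoothness assumption and in any dimension. Their sets can be larger than the classical ones in regular problems, and their size is analyzed under the usual conditions for rates of M-estimators. We know of no earlier procedure that has the properties in Theorems 2 and 3 together.

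Several other ingredients are borrowed. Standard errors from posterior covariances are studied by Efron (2015) and Giordano and Broderick (2023). The weights $c_j$ are Richardson extrapolation. Bibaut and van der Laan (2017) select smoothing levels for non-regular functionals from the data. The pilot check follows the logic of Andrews and Cheng (2012), and $I_v$ is an integrated version of the level sets of Chernozhukov, Hong and Tamer (2007).

## 3. Large Sample Properties

### 3.1 Assumptions

**Assumption 1 (Sampling).** The observations $W_1,\dots,W_n$ are iid with law $P$. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. All functions are jointly measurable in $\theta$ and the data.

**Assumption 2 (Pointwise regularity).** There is an interior point $\theta_0$ such that, with $u=\theta-\theta_0$:

- **i.** The map $\theta\mapsto\ell_\theta(W)$ is continuous in probability, and $P(\ell_\theta-\ell_{\theta_0})<0$ for $\theta\ne\theta_0$.
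- **ii.** $\ell_\theta-\ell_{\theta_0}\le K+F|u|^2$ for a constant $K\geq 0$ and an integrable $F\ge0$.
- **iii.** There are $J>0$ and $\dot\ell$, with $P\dot\ell=0$ and $\Omega=P\dot\ell\dot\ell'$ finite, such that $r_\theta=\ell_\theta-\ell_{\theta_0}-u'\dot\ell$ satisfies
$$Pr_\theta=-\tfrac12u'Ju+o(|u|^2),\qquad P\min(r_\theta^2,|r_\theta|)=o(|u|^2).$$
- **iv.** $nR_n(\theta_0)=O_p(1)$, and $nR_n(\theta_0+h/\sqrt n)-nR_n(\theta_0)\to_p0$ for each fixed $h$.

**Assumption 3 (Smooth population).** For constants $K$, $s$ and $H\in[0,1]$ with $s+2H>4$:

- **i.** $|\ell_\theta|\le K$, and $M$ has $C^s$ norm at most $K$ on $\Theta$.
- **ii.** For each $\theta$, $E\min\{1,R_n(\theta)\}^2\le K^2/n^2$ and $E\,n^{-1}\sum_i\{\hat\ell_i(\theta)-\ell_\theta(W_i)\}^2\le K^2/n$.
- **iii.** $\|\ell_\theta-\ell_{\theta_0}\|\le2K|\theta-\theta_0|^H$ for all $\theta$ and every maximizer $\theta_0$ of $M$.

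**Assumption 4 (Identification).** The ball of radius $1/K$ around $\theta_0$ lies in $\Theta$, and $M(\theta_0)-M(\theta)\ge|\theta-\theta_0|^2/K$ on $\Theta$.

### 3.2 Discussion of Assumptions

Assumption 2 is used only for Theorem 1. Its limits are all taken at deterministic parameter values, so no supremum of an empirical process appears. The envelope in part ii allows arbitrary bounded jumps.

Assumption 3 is used for the tempered estimator. Part ii is void for M-estimation and is verified for GMM in Section 4. Part iii is void when $s>4$, because one may then take $H=0$. For M-estimation with $s>4$, the entire assumption is therefore that the criterion is bounded and its expectation is smooth. The procedure uses neither $K$ nor $H$.

Assumption 4 is not needed for coverage. When it holds, we write $J=-\nabla^2M(\theta_0)$.

In Theorems 2 and 3, both the criterion and $P$ may change with $n$, while $K,s,H$ and $\Theta$ stay fixed. The conclusions are thus uniform, except where a fixed problem is specified.

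### 3.3 Convergence in the Total Variation of Moments Norm

**Theorem 1 (No equicontinuity is needed).** *Let Assumptions 1 and 2 hold, and let $\pi$ be continuous and positive. Let $p_n^*$ be the density of $h=\sqrt n(\theta-\theta_0)$ under $p_{n,n}$. Let $p_\infty^*$ be the normal density with mean $J^{-1}\sqrt nP_n\dot\ell$ and variance $J^{-1}$. Then, for every $k\ge0$,*
$$\int(1+|h|^k)\,|p_n^*(h)-p_\infty^*(h)|\,dh\to_p0.$$

This is the conclusion of Theorem 1 of CH, from which they derive their other limit results. In particular, the quasi-posterior mean $\bar\theta$ satisfies $\sqrt n(\bar\theta-\theta_0)\to_dN(0,J^{-1}\Omega J^{-1})$, and $n$ times the quasi-posterior variance tends in probability to $J^{-1}$. If $\Omega=J$, quasi-posterior quantiles give asymptotically exact intervals.

**Proposition 1 (Maximization can fail).** *There is an M-estimation problem satisfying Assumptions 1–4, with $H=1$ and any $s>2$, in which every approximate maximizer of $M_n$ is inconsistent.*

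CH observe that simulated annealing may be stopped at a positive temperature. Proposition 1 shows that cooling all the way can destroy consistency.

### 3.4 Limit Results for Point Estimates and Confidence Intervals

Write $\Theta(t)=\{\theta\in\Theta:M(\theta)\ge\max M-t\}$.

**Theorem 2 (Uniform validity).** *Under Assumptions 1 and 3,*
$$\liminf_{n\to\infty}\Pr\{v'\theta_0\in CI_n\text{ for every maximizer }\theta_0\text{ of }M\}\ge1-\alpha.$$
*Moreover, wp $\to1$, the interval $I_v(\sqrt n)$ lies within $n^{-1/2}$ of the convex hull of $v'\Theta\big((d+3)\log n/\sqrt n\big)$.*

**Theorem 3 (Adaptation, normality and efficiency).** *Under Assumptions 1, 3 and 4, the pilot check passes wp $\to1$, and $\hat\phi-\phi_0=O_p(S_n)$. Furthermore:*

**(a)** *Suppose $\|\ell_\theta-\ell_{\theta_0}\|\le\omega(|\theta-\theta_0|)$, where $\omega$ may depend on $n$, $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Then*
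$$S_n=O_p\Big(n^{-1/2}+\inf_{t>0}\Big\{a\,t^{s-1}+\frac{\omega(t)}{t\sqrt n}\Big\}\Big).$$
*In particular $S_n=O_p(a\,r_n)$, where $r_n=n^{-(s-1)/(2(s-H))}$. If $H=1$, then $S_n=O_p(n^{-1/2})$.*

**(b)** *If the floor in $S_n$ is inactive wp $\to1$, then*
$$(\hat\phi-\phi_0)/S_n\to_dN(0,1).$$
*In a fixed problem, this holds whenever there is $\xi\in L^2(P)$ such that $\theta\mapsto\mathrm{Cov}(\xi,\ell_\theta)$ is differentiable at $\theta_0$, with nonzero derivative in the direction $J^{-1}v$.*

**(c)** *In a fixed problem with $\|\ell_\theta-\ell_{\theta_0}-(\theta-\theta_0)'\dot\ell\|=o(|\theta-\theta_0|)$ and $\Omega=P\dot\ell\dot\ell'$,*
$$\sqrt n(\hat\phi-\phi_0)=v'J^{-1}\sqrt nP_n\dot\ell+o_p(1),\qquad nS_n^2\to_pv'J^{-1}\Omega J^{-1}v.$$

The condition on $\xi$ says that some perturbation of $P$ changes the slope of $M$ in the direction that moves the target. Part (c) says that tempering loses nothing to first order in regular problems.

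**Theorem 4 (Optimality).** *Fix $s$ and $H$ as in Assumption 3, and fix $\alpha<1/2$. Let $\Theta=[-1,1]^d$ and let $v$ be the first coordinate vector. There are constants $K,c>0$, one criterion, and laws $P$ and $Q_n$ satisfying Assumptions 3 and 4 for large $n$, such that:*

**(a)** *Every estimator has error at least $c\,r_n$ with probability at least $1/3$, under $P$ or under $Q_n$.*

**(b)** *Every interval with asymptotic coverage at least $1-\alpha$ under both laws has length at least $c\,r_n$ with $P$-probability bounded away from zero.*

*For $d=1$ and $H=1/2$, the criterion can be taken to be that of Example 2.*

Under $P$ the objective is exactly quadratic. An interval that is valid for smoothness $s$ therefore cannot always exploit additional smoothness. This is why the user must choose $s$, although $H$ can be left to the data. At $H=0$ the exponent equals the one found by Polyak and Tsybakov (1990) for optimization from noisy function values.

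## 4. Applications to Selected Problems

### 4.1 Generalized Method of Moments

**Proposition 2 (GMM).**

**(a)** *Let $m_\theta$ and $A_\theta$ be continuous in probability, with $|m_\theta|^2+|A_\theta|\le F$ for an integrable $F$, and $PA_\theta>0$ on $\Theta$. Suppose $g$ vanishes only at an interior point $\theta_0$, where it has a derivative $G$ of full column rank. Put $\bar A=PA_{\theta_0}$. Then Assumption 2 holds with $J=G'\bar A^{-1}G$ and $\dot\ell=-G'\bar A^{-1}m_{\theta_0}$.*

**(b)** *Let $m_\theta$, $A_\theta$ and $(PA_\theta)^{-1}$ be bounded, and let $g$ and $\theta\mapsto PA_\theta$ have bounded $C^s$ norms. Then Assumptions 3.i and 3.ii hold, and at every maximizer $\theta_0$,*
$$\|\ell_\theta-\ell_{\theta_0}\|\le C|\theta-\theta_0|+C|g(\theta_0)|\big(\|m_\theta-m_{\theta_0}\|+\|A_\theta-A_{\theta_0}\|\big).$$
*If $g(\theta_0)=0$ and $\|m_\theta-m_{\theta_0}\|\to0$ as $\theta\to\theta_0$, the differentiability condition of Theorem 3(c) holds.*

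With $\bar A=Pm_{\theta_0}m_{\theta_0}'$, part (a) shows that the original LTE attains the efficiency bound of Chamberlain (1987) without a Donsker condition. Part (b) shows that correct specification gives $H=1$ for every bounded measurable moment function.

**Example 2 continued.** Let $Z$ and $D$ be bounded, let $PZZ'$ be uniformly positive definite, and take $A=\tau(1-\tau)ZZ'$ or $A=I$. Suppose the conditional density $f(y\mid D,Z)$ has bounded $C^{s-1}$ norm on the range of $D'\theta$, with $s>3$. Then $\|m_\theta-m_{\theta_0}\|^2\le C|\theta-\theta_0|$. Theorem 2 applies whatever the strength of the instruments or the degree of misspecification.

Under Assumption 4, put $\varrho=|g(\theta_0)|$ and take $\omega(t)=C(t+\varrho\sqrt t)$. Then, uniformly in $\varrho$,
$$S_n=O_p\big(n^{-1/2}+a(\varrho^2/n)^{(s-1)/(2s-1)}\big).$$

Now fix the problem. If $\varrho=0$, Theorem 3(c) applies. Otherwise put $\zeta=(\gamma(\theta_0)'Z)(D'J^{-1}v)$ and $\xi=-\zeta\,1\{|Y-D'\theta_0|\le\delta\}$. The derivative in Theorem 3(b) equals $E[\zeta^2f(D'\theta_0\mid D,Z)]+O(\delta)$. The t-statistic is therefore asymptotically standard normal whenever this expectation is positive.

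**Example 3 continued.** Let $\bar m_\theta$ be a fixed, correctly specified moment function that satisfies all the conditions of Proposition 2(b) and Assumption 4, with constant $A$. Suppose only $m_\theta=\bar m_\theta+\epsilon_\theta$ is available, where the simulation error $\epsilon_\theta$ is bounded and has mean zero. Let the seeds change across cells of diameter at most $1/n$, so that errors in different cells are uncorrelated.

Then the conclusion of Theorem 3(c) holds with the $\dot\ell$ of the exact moments $\bar m_\theta$, as shown in Appendix A.7. The simulation error drops out to first order, and $S_n$ reflects this automatically.

### 4.2 M-estimation

**Example 1 continued.** Let $X$ be bounded. Suppose the conditional density of $(Y,X_0)$ given $X$ has bounded $C^{s-1}$ norm in $X_0$, with $s>3$. Then Assumption 3 holds with $H=1/2$.

Let $f(\cdot\mid X)$ be the conditional density of $X_0$. Under Assumption 4, the choice $\xi=YX'J^{-1}v$ gives the derivative $E[(X'J^{-1}v)^2f(-X'\theta_0\mid X)]$. If this is positive, the t-statistic is asymptotically standard normal. The rate is that of Horowitz (1992), up to the factor $a$.

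## 5. Computation

Definition 1 requires only evaluations of the contributions $\hat\ell_i(\theta)$, so the Metropolis–Hastings algorithm of CH can be used unchanged. In identified problems the bisection visits $O(\log n)$ temperatures wp $\to1$. No derivative or density is estimated.

Tempering does increase the number of draws required. With $B$ independent draws, the simulation error in $\hat\phi(\lambda)$ is of order $(\lambda B)^{-1/2}$. This is small relative to $\beta(\lambda)$ once $B$ is of order $\lambda^{s-2}$, which is $o(n)$. The fallback interval $I_v(\sqrt n)$ uses far-tail quantiles and is much more expensive. We do not claim that its length is optimal. The theorems treat all integrals as exact and make no claim about mixing times.

## 6. Conclusion

Laplace type estimation remains valid in problems where extremum estimation fails. At the original temperature, it gives the classical limit theory under pointwise conditions. At a data-driven temperature, it gives one uniformly valid interval for bounded criteria with a smooth population objective, with essentially minimax length under identification. Dependent data, unbounded criteria in Theorems 2 and 3, and the finite-sample choice of $a$ remain to be studied.

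## Appendix of Proofs

### A.1 Proof of Theorem 1

Write $u=\theta-\theta_0=h/\sqrt n$ and $\Delta_n=\sqrt nP_n\dot\ell=O_p(1)$. Put $Z_n^0(h)=\exp(h'\Delta_n-h'Jh/2)$ and
$$Z_n(h)=e^{nM_n(\theta)-nM_n(\theta_0)}=\exp\Big\{h'\Delta_n+\sum_ir_\theta(W_i)-nR_n(\theta)+nR_n(\theta_0)\Big\},$$
with $Z_n=0$ outside $\Theta$. The integral of $Z_n^0$ is bounded away from zero and its moments are $O_p(1)$. It therefore suffices to prove
$$\int(1+|h|^k)\,|\pi(\theta)Z_n(h)-\pi(\theta_0)Z_n^0(h)|\,dh\to_p0. \tag{A.1}$$

**Part 1: fixed $h$.** Split $r_\theta$ according to whether $|r_\theta|\le1$. By Assumption 2.iii, the centered sum of the small parts has variance $o(1)$, and that of the large parts has mean absolute value $o(1)$. Hence $\sum_ir_\theta(W_i)\to_p-h'Jh/2$. By Assumption 2.iv, the integrand in (A.1) tends to zero in probability.

**Part 2: $|u|\le\delta$.** Put $F_1=F+|\dot\ell|^2$ and $\tilde r_\theta=\min(r_\theta,K+2)$. Since $r_\theta\le K+1+F_1|u|^2$,
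$$r_\theta\le\tilde r_\theta+|u|^2F_1\,1\{F_1>\delta^{-2}\}.$$
For $x\le K+2$ we have $e^{2x}\le1+2x+C\min(x^2,|x|)$. It follows that $Pe^{2\tilde r_\theta}\le1-u'Ju+o(|u|^2)$.

Let $8c$ be the smallest eigenvalue of $J$. Fix $\delta$ so small that $Pe^{2\tilde r_\theta}\le e^{-4c|u|^2}$ for $|u|\le\delta$, and $PF_11\{F_1>\delta^{-2}\}<c$. Define
$$E_n=\big\{|\Delta_n|\le T,\ \ nR_n(\theta_0)\le T,\ \ P_nF_11\{F_1>\delta^{-2}\}\le c\big\}.$$
For large $T$ and $n$, this event has probability as close to one as desired. Since $R_n(\theta)\ge0$, independence gives
$$\big(E[Z_n(h)^21_{E_n}]\big)^{1/2}\le e^{T+T|h|+c|h|^2}\big(Pe^{2\tilde r_\theta}\big)^{n/2}\le e^{T+T|h|-c|h|^2}.$$
The same bound holds for $Z_n^0$.

By Part 1 and this $L^2$ bound, the integrand in (A.1) multiplied by $1_{E_n}$ has expectation tending to zero for each $h$. The bound is integrable against $1+|h|^k$. Fubini's theorem and dominated convergence now give (A.1) on $|u|\le\delta$.

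**Part 3: $|u|\ge\delta$.** Put $f_\theta=\ell_\theta-\ell_{\theta_0}$. It is bounded above by an integrable $F_2$ that does not depend on $\theta$. Let $f_\theta^T$ be $f_\theta$ clipped to $[-T,T]$, so that $f_\theta\le f_\theta^T+(F_2-T)_+$.

Fix $\theta^*\ne\theta_0$. For a large enough $T$,
$$P\{f_{\theta^*}^T+(F_2-T)_+\}=-4\varepsilon<0.$$
By continuity in probability and boundedness, $P\exp(f_\theta^T-f_{\theta^*}^T)\le e^\varepsilon$ for $\theta$ in a neighborhood $N$ of $\theta^*$. Now
$$\int_Ne^{nP_nf_\theta}d\theta\le e^{nP_n\{f^T_{\theta^*}+(F_2-T)_+\}}\int_Ne^{nP_n(f_\theta^T-f^T_{\theta^*})}d\theta.$$
The first factor is at most $e^{-3\varepsilon n}$ wp $\to1$, by the law of large numbers. The second has expectation at most $Ce^{\varepsilon n}$, so it is at most $e^{2\varepsilon n}$ wp $\to1$.

Finitely many such neighborhoods cover $\{|u|\ge\delta\}$, and $Z_n\le e^{nR_n(\theta_0)}e^{nP_nf_\theta}$. The contribution of $Z_n$ from this region is therefore exponentially small in probability. The same is true of $Z_n^0$. ∎

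### A.2 Proof of Proposition 1

The construction is in the spirit of Bahadur (1958). Let $\Theta=[-1,1]$ and $W=(Y,V)$, where $Y$ is a fair sign and $V$ is uniform on $[0,1)$. For $k=1,2,\dots$ in turn, list all unions of at most $k$ intervals $[i4^{-k},(i+1)4^{-k})\subset[0,1)$. Call the resulting sequence $E_1,E_2,\dots$. Their lengths $|E_j|$ tend to zero.

Let $b_j$ be tent functions of height one whose disjoint supports lie in $(1/2,1]$ and converge to $1/2$. Set
$$\ell_\theta(W)=\theta Y-\theta^2/2+\sum_jb_j(\theta)\big(1\{V\in E_j\}-|E_j|\big).$$
This function is bounded and is continuous in $\theta$ except at $1/2$. It is continuous in probability there, because $|E_j|\to0$. Also $M(\theta)=-\theta^2/2$, and the sum vanishes for $\theta\le1/2$. All four assumptions follow, with $\theta_0=0$.

Some $E_j$ with $|E_j|\le1/8$ contains all of $V_1,\dots,V_n$. If $|P_nY|\le1/4$, then $M_n\ge1/8$ at the peak of $b_j$, whereas $M_n\le1/32$ on $[-1,1/2]$. Hence, wp $\to1$, every point whose criterion value is within $1/16$ of the supremum exceeds $1/2$. ∎

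### A.3 Four Lemmas

In this section Assumptions 1 and 3 hold and $n$ is large. Positive constants $c,C$ depend only on $K,s,H,\Theta$ and may change from line to line.

Let $\Pi_\lambda$ be the nonrandom distribution with density proportional to $e^{\lambda M}$ on $\Theta$, and write $\langle\cdot\rangle$ for expectation under it. Let $\Pi_{n,\lambda}$ be the quasi-posterior distribution.

**Lemma 1.** *Let $\lambda\to\infty$ with $\lambda\le\sqrt n$, and put $t=(\log\lambda)/\lambda$. Then, wp $\to1$, $I_v(\lambda)$ contains $v'\Theta(t)$ and lies within $1/\lambda$ of the convex hull of $v'\Theta((2d+5)t)$.*

*Proof.* Put $Y(\theta)=\exp\{\lambda(M_n-M)(\theta)\}$. Hoeffding's lemma and $R_n\geq0$ give $EY\le e^{K^2/2}$. Chebyshev's inequality and Assumption 3.ii give $\sup_\theta\Pr\{Y(\theta)<\lambda^{-1/3}\}\to0$. By Fubini's theorem and Markov's inequality, any nonrandom set $N$ satisfies, wp $\to1$,
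$$\tfrac12\lambda^{-1/3}\Pi_\lambda(N)\le\langle Y1_N\rangle\le\lambda^{1/3}\Pi_\lambda(N).$$
Applying this also to $\Theta$, we obtain $\Pi_\lambda(N)/\lambda\le\Pi_{n,\lambda}(N)\le\lambda\Pi_\lambda(N)$ wp $\to1$.

Let $\theta^*$ maximize or minimize $v'\theta$ over $\Theta(t)$, and let $N$ be the part of $\Theta$ within $1/\lambda$ of $\theta^*$. By convexity, $N$ has volume at least $c\lambda^{-d}$. Since $M$ is Lipschitz, $\Pi_\lambda(N)\ge c\lambda^{-d-1}$. Thus $\Pi_{n,\lambda}(N)>\lambda^{-d-3}$ wp $\to1$, which proves the first claim.

The same volume bound at a maximizer gives $\int e^{\lambda(M-\max M)}\ge c\lambda^{-d}$. The complement of $\Theta((2d+5)t)$ therefore has $\Pi_\lambda$-mass at most $C\lambda^{-d-5}$. Its $\Pi_{n,\lambda}$-mass is below $\lambda^{-d-3}$ wp $\to1$, which proves the second claim. ∎

The other three lemmas assume that the ball of radius $1/b$ around a maximizer $\theta_0$ lies in $\Theta$, and that
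$$M(\theta_0)-M(\theta)\ge\min\Big\{\frac{|\theta-\theta_0|^2}{8b},\ \frac1{\log n}\Big\}\quad\text{on }\Theta. \tag{A.2}$$
We refer to these two conditions together as (A.2). They imply that $J=-\nabla^2M(\theta_0)$ satisfies $I/(4b)\le J\le CI$.

Let $\lambda\in[\lambda_-/q,\lambda_+]$. Put $\sigma=\lambda^{-1/2}$ and $h=(\theta-\theta_0)/\sigma$, and note that $n^{-1/2}\le\sigma\le n^{-c}$. Since $\int e^{\lambda(M-M(\theta_0))}\ge c\sigma^d$ and $\Theta$ is bounded,
$$\text{the density of }h\text{ under }\Pi_\lambda\text{ is at most }C\exp\{-|h|^2/(C\log n)\}. \tag{A.3}$$

Define
$$\mu(\lambda)=\langle v'\theta\rangle,\qquad\psi_\lambda(w)=\lambda\big\langle(v'\theta-\mu(\lambda))(\ell_\theta(w)-\ell_{\theta_0}(w))\big\rangle,$$
$$\Psi_\lambda=\sum_jc_j\psi_{\lambda/j},\qquad se(\lambda)=\mathrm{sd}(\Psi_\lambda)/\sqrt n.$$
By (A.3),
$$\sup_w|\Psi_\lambda(w)|\le\lambda\sigma(\log n)^C. \tag{A.4}$$

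**Lemma 2.** *For $\lambda\in[\lambda_-,\lambda_+]$, $\big|\sum_jc_j\mu(\lambda/j)-\phi_0\big|\le Cb^C\sigma^{s-1}$.*

*Proof.* On $|h|\le\log^2n$, Taylor's theorem gives
$$\lambda\{M(\theta)-M(\theta_0)\}=-\tfrac12h'Jh+\sum_{3\le k<s}\sigma^{k-2}T_k(h)+O(\sigma^{s-2}|h|^s),$$
where $T_k$ is homogeneous of degree $k$ with bounded coefficients. The terms after the first are uniformly $o(1)$. Their exponential therefore equals
$$\sum_{0\le k<s-2}\sigma^kQ_k(h)+O\big(\sigma^{s-2}(1+|h|)^C\big).$$
Here $Q_0=1$, and $Q_k$ is a polynomial with the parity of $k$ whose coefficients are bounded and do not depend on $\sigma$.

The region $|h|>\log^2n$ contributes less than any power of $1/n$, both under $\Pi_\lambda$ and under $N(0,J^{-1})$. The Gaussian moments involved are $O(b^C)$.

Up to an error $O(b^C\sigma^{s-2})$, the mean $\langle v'h\rangle$ is thus an odd polynomial in $\sigma$ divided by an even polynomial with constant term one. All their coefficients are $O(b^C)$. Expanding the quotient and multiplying by $\sigma$ gives
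$$\mu(\lambda)=\phi_0+\sum_{k=1}^{q-1}\mu_k\lambda^{-k}+O(b^C\sigma^{s-1}),$$
with $\mu_k$ independent of $\lambda$. Finally, $\sum_jc_j=1$, and $\sum_jc_jj^k=0$ for $1\le k<q$. ∎

**Lemma 3.** *For each $\lambda\in[\lambda_-,\lambda_+]$, with probability at least $1-n^{-c}$,*
$$\Big|\hat\phi(\lambda)-\sum_jc_j\mu(\lambda/j)-(P_n-P)\Psi_\lambda\Big|+|\widehat{se}(\lambda)-se(\lambda)|\le n^{-c}\sigma^{s-1}.$$

*Proof.* First consider a single temperature $\lambda\in[\lambda_-/q,\lambda_+]$, and put $\kappa^2=\sigma^{2H-4}/n$. The bound $\lambda\le\lambda_+$ means that $1/n\le a^4\sigma^{2s-2}$. Since $H\le1$ and $s+2H>4$,
$$\lambda/n\le\kappa^2\le a^4\sigma^{s+2H-4}\sigma^{s-2}\le n^{-c}\sigma^{s-2}. \tag{A.5}$$
Let
$$X(\theta)=\lambda(P_n-P)(\ell_\theta-\ell_{\theta_0}),\qquad Y(\theta)=\exp\{X(\theta)-\lambda R_n(\theta)\}.$$
Then $\Pi_{n,\lambda}$ has density $Y/\langle Y\rangle$ with respect to $\Pi_\lambda$.

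**Step 1: bounds at a fixed $\theta$.** Let $\mathcal D$ denote any function of the form $C(1+|h|)^C\exp(C\kappa^2|h|^2)$. Let $\|\cdot\|_p$ be the $L^p$ norm over the sample.

The variable $X$ is a sum of independent centered terms, each bounded by $4K\lambda/n$. By Assumption 3.iii, its variance is at most $C\kappa^2(1+|h|)^2$. Computing the fourth moment gives $\|X\|_4\le\kappa\mathcal D$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\|e^{|X|}\|_4\le\mathcal D$.

Put $\chi=\min(1,\lambda R_n)$. Assumption 3.ii gives $\|\chi\|_4^2\le\|\chi\|_2\le K\lambda/n\le K\kappa^2$. We also have
$$|Y-1|\le(|X|+\chi)e^{|X|},\qquad|Y-1-X|\le(X^2+\chi)e^{|X|}.$$
Hölder's inequality now yields
$$\|Y-1\|_2\le\kappa\mathcal D,\qquad E|Y-1-X|\le\kappa^2\mathcal D. \tag{A.6}$$

Give $\mathbb R^n$ the norm $|x|_n=(n^{-1}\sum_ix_i^2)^{1/2}$, and define the vectors
$$\Gamma_i=\frac\lambda{\sqrt n}\{\ell_\theta(W_i)-\ell_{\theta_0}(W_i)\},\qquad\hat\Gamma_i=\frac\lambda{\sqrt n}\{\hat\ell_i(\theta)-\ell_{\theta_0}(W_i)\}.$$
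Then $E|\Gamma|_n^2\le\kappa^2\mathcal D$ and $E|\hat\Gamma-\Gamma|_n^2\le K^2\kappa^4$. Write $\hat\Gamma Y-\Gamma=(\hat\Gamma-\Gamma)Y+\Gamma(Y-1)$. By (A.6) and the Cauchy–Schwarz inequality,
$$E|\hat\Gamma Y-\Gamma|_n\le\kappa^2\mathcal D. \tag{A.7}$$

**Step 2: integration over $\theta$.** Put $f=(v'\theta-\mu(\lambda))/\sigma$, so that $\langle f\rangle=0$. By (A.3) and (A.5), $\langle(1+|f|)\mathcal D\rangle\le(\log n)^C$. Fubini's theorem, (A.6) and (A.7) give two sets of bounds:

- Each of $\langle Y\rangle-1$, $\langle fY\rangle$, $\langle\hat\Gamma Y\rangle$ and $\langle f\hat\Gamma Y\rangle$ has expected norm at most $\kappa(\log n)^C$.
- Each of $\langle fY\rangle-\langle fX\rangle$ and $\langle f\hat\Gamma Y\rangle-\langle f\Gamma\rangle$ has expected norm at most $\kappa^2(\log n)^C$.

Take a small fixed $\varepsilon>0$. By Markov's inequality, with probability at least $1-n^{-\varepsilon/2}$,
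$$\Big|\frac{\langle fY\rangle}{\langle Y\rangle}-\langle fX\rangle\Big|+\Big|\frac{\langle f\hat\Gamma Y\rangle}{\langle Y\rangle}-\frac{\langle fY\rangle\langle\hat\Gamma Y\rangle}{\langle Y\rangle^2}-\langle f\Gamma\rangle\Big|_n\le n^{3\varepsilon}\kappa^2.$$
Multiply by $\sigma$. The first term becomes $|E_{n,\lambda}[v'\theta]-\mu(\lambda)-(P_n-P)\psi_\lambda|$. The second becomes $n^{-1/2}$ times the $|\cdot|_n$-distance between the vectors with entries $\lambda\mathrm{Cov}_{n,\lambda}(v'\theta,\hat\ell_i)$ and $\psi_\lambda(W_i)$. By (A.5), both are at most $n^{-c}\sigma^{s-1}$.

**Step 3: conclusion.** Sum over the temperatures $\lambda/j$. This proves the claim for $\hat\phi(\lambda)$, and bounds the difference between $\widehat{se}(\lambda)$ and $\mathrm{sd}_n(\Psi_\lambda)/\sqrt n$.

For a bounded centered function $\Psi\neq 0$,
$$|\mathrm{sd}_n(\Psi)-\|\Psi\||\le|P_n\Psi|+|(P_n-P)\Psi^2|/\|\Psi\|,$$
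and the right side has expectation at most $2\sup|\Psi|/\sqrt n$. By (A.4) and (A.5), it follows that $E|\mathrm{sd}_n(\Psi_\lambda)/\sqrt n-se(\lambda)|\le\sigma\kappa^2(\log n)^C$. Markov's inequality completes the proof. ∎

Let $\lambda^*$ be the result of Definition 1 when $\rho=se/\beta$ replaces $\hat\rho$. It depends on $U$ but not on the data. Put
$$S^*=\max\Big\{se(\lambda^*),\frac1{2a\sqrt n}\Big\},\qquad\nu_n=\min\{1,2\rho(\lambda_+)\}.$$

**Lemma 4.** *We have $\beta(\lambda^*)/2\le S^*\le3\beta(\lambda^*)/2$ and $se(\lambda^*)=\nu_nS^*$. Moreover,*
$$\widehat{se}(\hat\lambda)=se(\lambda^*)+o_p(S^*),\qquad\hat\phi-\phi_0=(P_n-P)\Psi_{\lambda^*}+o_p(S^*). \tag{A.8}$$
*Along any subsequence with $\nu_n\to\nu$, $(\hat\phi-\phi_0)/S_n\to_dN(0,\nu^2)$.*

*Proof.* By (A.4), $\rho(\lambda_-)\le n^{-1/4}(\log n)^C<1$. Differentiation under the integral gives $|\partial_\lambda\psi_\lambda|\le C(1+\lambda)$, so $\rho$ is Lipschitz with constant at most $n^C$.

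Run the rule with $\rho$ and tolerance $1/4$. If it does not stop at $\lambda_+$, each successive interval contains a solution of $\rho=1$. The rule therefore stops after visiting a nonrandom list of $O(\log n)$ points. With tolerance $U$ it visits an initial segment of the same list.

By Lemma 3 and a union bound, $|\hat\rho-\rho|\le n^{-c}$ at all the listed points wp $\to1$. The probability that $U$ is within $n^{-c}$ of one of the listed values of $|\rho-1|$ is $O(n^{-c}\log n)$. Outside these exceptional events the two rules make the same decisions. Hence $\hat\lambda=\lambda^*$ wp $\to1$.

The floor $1/(2a\sqrt n)$ equals $\beta(\lambda_+)/2$, and $\beta$ is decreasing. If $\rho(\lambda_+)<1/2$, then $\lambda^*=\lambda_+$ and $S^*$ equals the floor. Otherwise $\rho(\lambda^*)\in[1/2,3/2]$ and $S^*=se(\lambda^*)$. This proves the first two claims.

Since $b^C/a\to0$, Lemmas 2 and 3 give (A.8), and hence $S_n/S^*\to_p1$. Given $U$, the variable $(P_n-P)\Psi_{\lambda^*}/S^*$ is a sum of iid centered terms with total variance $\nu_n^2$. By (A.4) and (A.5), each term is at most $n^{-c}$ in absolute value. Lindeberg's theorem gives the conditional limit, and dominated convergence removes the conditioning. ∎

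### A.4 Proof of Theorem 2

By Lemma 1, wp $\to1$ the interval $I_v(\sqrt n)$ covers $v'\theta_0$ for all maximizers and obeys the stated outer bound. Also $\Theta(t_0)\subset\mathcal B$ wp $\to1$.

Consider the following nonrandom property: $\Theta(t_0)$ has diameter at most $\sqrt{bt_0}$, and its $1/b$-neighborhood lies in $\Theta$. Along a subsequence on which this fails, the pilot check fails wp $\to1$, so coverage tends to one.

Suppose instead that the property holds, and let $\theta_0$ be a maximizer. Put $r=2\sqrt{bt_0}$ and $\eta=\min(s,3)-2$. Since $b\le\log\log n$, we have $br^\eta\to0$. For a unit vector $e$, the point $\theta_0+re$ lies in $\Theta\setminus\Theta(t_0)$. Taylor's theorem gives
$$\frac{r^2}{4b}=t_0<\tfrac12r^2e'Je+Cr^{2+\eta}.$$
For $|u|\le r$, it follows that
$$M(\theta_0)-M(\theta_0+u)\ge|u|^2\Big(\frac1{4b}-2Cr^\eta\Big)\ge\frac{|u|^2}{8b}.$$
For $|u|>r$, the difference exceeds $t_0\ge1/\log n$. Thus (A.2) holds and the maximizer is unique.

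By Lemma 4 and $\nu_n\le1$, the Wald interval has asymptotic coverage at least $1-\alpha$. On the event that both candidate intervals cover, $CI_n$ covers whatever the outcome of the pilot check. ∎

### A.5 Proof of Theorem 3

By Assumption 4 and Lemma 1, $\mathcal B$ lies within $C\sqrt{t_0}$ of $\theta_0$ wp $\to1$. Since $b\to\infty$, the check passes wp $\to1$. Condition (A.2) holds for large $n$, so Lemma 4 gives $\hat\phi-\phi_0=O_p(S_n)$. The bound (A.3) improves to $Ce^{-|h|^2/K}$.

**(a)** Since $\omega(\sigma|h|)\le\omega(\sigma)(1+|h|)$, Minkowski's inequality gives $se(\lambda)\le C\omega(\sigma)/(\sigma\sqrt n)$. If $\lambda^*=\lambda_+$, then $S^*\le2/\sqrt n$.

Otherwise $S^*=se(\lambda^*)$. Put $\sigma=(\lambda^*)^{-1/2}$ and take any $t>0$. If $\sigma\le t$, then $S^*\le\frac32\beta(\lambda^*)\le\frac32at^{s-1}$. If $\sigma>t$, then $S^*\le C\omega(t)/(t\sqrt n)$. This proves the general bound. The special cases follow by taking $\omega(t)=2Kt^H$.

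**(b)** Suppose $\nu_n\to\nu<1$ along a subsequence. Then $S^*$ equals the floor, and $\widehat{se}(\hat\lambda)/S^*\to_p\nu$. The floor would be active wp $\to1$, contrary to the hypothesis. Hence $\nu_n\to1$, and Lemma 4 gives the normal limit.

In a fixed problem, the density of $h$ under $\Pi_\lambda$ converges pointwise to that of $N(0,J^{-1})$ as $\lambda\to\infty$, with a Gaussian dominating function. The function $\mathrm{Cov}(\xi,\ell_\theta)$ is bounded and has a gradient $\nabla$ at $\theta_0$. Dominated convergence and $\sum_jc_j=1$ give $\mathrm{Cov}(\xi,\Psi_\lambda)\to v'J^{-1}\nabla\ne0$. Thus $\sqrt n\,se(\lambda^*)$ is bounded away from zero, and the floor is inactive wp $\to1$.

**(c)** Differentiability and boundedness give $\|\ell_\theta-\ell_{\theta_0}\|\le C|\theta-\theta_0|$. The dominated convergence argument in (b), now applied in $L^2(P)$, gives
$$\sup_{\lambda_-\le\lambda\le\lambda_+}\|\Psi_\lambda-v'J^{-1}\dot\ell\|\to0. \tag{A.9}$$
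Also $P\dot\ell=\nabla M(\theta_0)=0$. Since $\lambda^*$ is independent of the data, (A.8) and (A.9) give both conclusions. ∎

### A.6 Proof of Theorem 4

We use Le Cam's two-point method. For a small fixed $\delta>0$, we construct laws whose $n$-fold products are within $C\delta$ in total variation and whose targets differ by at least $c\delta r_n$. Any estimator then errs by half this separation with probability at least $(1-C\delta)/2$ under one of the laws. An interval valid under both contains both targets with $P$-probability at least $1-2\alpha-C\delta-o(1)$. This gives (a) and (b).

Let $\varphi$ be a smooth function supported in the unit ball, with $\varphi(x)=x_1$ for $|x|\le1/2$.

**General $H$.** Let $W=(V_1,V_2,\dots)$ consist of independent signs, which are fair under $P$. If $H=1$, take $\ell_\theta=-|\theta|^2/2+V_1\theta_1$, and let $EV_1=\delta/\sqrt n$ under $Q_n$. The target moves by $\delta/\sqrt n$.

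If $H<1$, take
$$\ell_\theta=-|\theta|^2/2+\sum_{j\ge1}2^{-jH}V_j\,\varphi(2^j\theta).$$
Since $|\varphi(x)|\le C|x|1\{|x|\le1\}$, the sum is bounded. If $H>0$, its increments are at most
$$C\sum_j2^{-jH}\min(1,2^j|\theta-\theta'|)\le C|\theta-\theta'|^H.$$
So Assumption 3.iii holds under any law.

Choose $j$ so that $\sigma=2^{-j}$ lies between $n^{-1/(2(s-H))}$ and twice that value. Under $Q_n$, change only $EV_j$, to $\delta/\sqrt n$. Then
$$M(\theta)=-|\theta|^2/2+\delta'\sigma^s\varphi(\theta/\sigma),\qquad2^{-s}\delta\le\delta'\le\delta.$$
This function has bounded $C^s$ norm and Hessian $-I+o(1)$. Its maximizer has first coordinate $\delta'\sigma^{s-1}\ge c\delta r_n$.

In both cases the chi-square divergence per observation is $\delta^2/n$, which gives the total variation bound.

**Example 2.** Take $D=1$, $\tau=1/2$ and $A=I$. Let $Z$ be the vector of indicators of two equally likely groups. Under $P$, let $Y$ be uniform on $[-3,1]$ in the first group and on $[-1,3]$ in the second.

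Under $Q_n$, add $\delta\sigma^s\varphi(y/\sigma)$ to the first distribution function, where $\sigma=n^{-1/(2s-1)}$. The chi-square divergence is $O(\delta^2\sigma^{2s-1})=O(\delta^2/n)$. The population moments become
$$g_1(\theta)=-\frac{1+\theta}8-\frac\delta2\sigma^s\varphi(\theta/\sigma),\qquad g_2(\theta)=\frac{1-\theta}8.$$
Hence $M'(0)=-\delta\sigma^{s-1}/16$, and $M''=-1/32+o(1)$ uniformly. The maximizer moves from $0$ to $-2\delta r_n(1+o(1))$. Assumption 4 follows from the bound on $M''$, and Assumption 3 follows from Proposition 2(b). ∎

### A.7 Proof of Proposition 2 and of the Claim in Example 3

Put $e_n(\theta)=(P_n-P)\{m_\theta+A_\theta\gamma(\theta)\}$. Where $M_n$ is finite, completing the square gives
$$R_n=\tfrac12e_n'(P_nA_\theta)^{-1}e_n,\qquad\hat\gamma-\gamma=-(P_nA_\theta)^{-1}e_n, \tag{A.10}$$
where $\hat\gamma$ is the sample minimizer. Also $M=-\frac12g'(PA_\theta)^{-1}g$.

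**(a)** By dominated convergence, $m_\theta$ is continuous in $L^2$ and $A_\theta$ is continuous in $L^1$. So $\gamma$ is continuous, $|\gamma(\theta)|\le C|u|$, and $\gamma(\theta)=-\bar A^{-1}Gu+o(|u|)$. We have $\ell_{\theta_0}=0$ and $\ell_\theta\le1+CF|u|^2$. Assumptions 2.i and 2.ii follow, as does the expansion of $Pr_\theta$.

Next, $r_\theta$ is the sum of two terms. The first is $\gamma'm_\theta-u'\dot\ell$, whose $L^2$ norm is $o(|u|)$. The second is $\frac12\gamma'A_\theta\gamma$, which is at most $CF|u|^2$. Dominated convergence gives $P\min(F^2|u|^4,F|u|^2)=o(|u|^2)$, so Assumption 2.iii holds.

At $\theta=\theta_0+h/\sqrt n$, we have $P_nA_\theta\to_p\bar A$ and $\sqrt n\,e_n(\theta)=\sqrt nP_nm_{\theta_0}+o_p(1)$. By (A.10), Assumption 2.iv holds.

**(b)** The function $\gamma$ is bounded and Lipschitz, and $M$ has bounded $C^s$ norm. This gives Assumption 3.i.

Fix $\theta$. By Hoeffding's inequality, $P_nA_\theta\ge cI$ except with probability $Ce^{-cn}$. On that event, (A.10) gives $R_n\le C|e_n|^2$ and $|\hat\ell_i-\ell_\theta(W_i)|\le C|e_n|$. Off that event, $|\hat\ell_i|\le Cn^2$ by the eigenvalue convention. Since $E|e_n|^4\le C/n^2$, Assumption 3.ii follows.

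Replacing $\gamma(\theta)$ by $\gamma(\theta_0)$ in $\ell_\theta$ changes it by at most $C|u|$, and $|\gamma(\theta_0)|\le C|g(\theta_0)|$. This gives the displayed bound. Differentiability follows as in (a), since $\gamma'A_\theta\gamma$ is now uniformly $O(|u|^2)$.

**Example 3.** The simulation error leaves $M$ and $\gamma$ unchanged and adds $\gamma(\theta)'\epsilon_\theta$ to $\ell_\theta$. Assumption 3 holds with $H=1$ by part (b). Since $|\gamma(\theta)|\le C\sigma|h|$, the term added to $\psi_\lambda$ has squared norm at most
$$C\iint(1+|h|)^2(1+|\tilde h|)^2\,1\Big\{|h-\tilde h|\le\frac1{n\sigma}\Big\}\,e^{-(|h|^2+|\tilde h|^2)/K}\,dh\,d\tilde h.$$
This tends to zero uniformly over $\lambda\le\lambda_+$. Hence (A.9) holds with the $\dot\ell$ of the exact moments, and the proof of Theorem 3(c) applies. ∎
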